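# Batch Policy Learning Without Coverage: Actor–Critic Equilibria from Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in batch reinforcement learning compare the learned policy with policies that the data cover. We show that an equilibrium of actor and critic on the logged data can be learned with no coverage condition at all. We are given $n$ trajectories of length $H$ from an arbitrary unknown Markov policy, and a class $\mathcal Q$ that realizes the action-value functions of Markov policies. We learn a policy and a critic such that a logged action outranks the policy's action with probability at most $\alpha$, while the critic estimates the policy's true values with mean squared error $\widetilde O(\mathrm{poly}(H)\log|\mathcal Q|/(\alpha n))$. Hence $\widetilde O(\mathrm{poly}(H)\log|\mathcal Q|/(\alpha\Delta)^2)$ trajectories yield a policy that at most an $\alpha$ fraction of logged decisions beat by more than $\Delta$. The dependence on $\alpha$, $\Delta$ and $\log|\mathcal Q|$ is optimal up to logarithms. We need no Bellman closedness, density-ratio class, policy class, or bound on the number of actions. The same method shows that every deterministic target policy can be evaluated once it is altered on an $\alpha$ fraction of the logged decisions. The results are statistical: the learner is not computationally efficient.

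## 1 Introduction

Batch reinforcement learning (RL) seeks a good policy from records of past decisions. Its theory rests on two kinds of assumptions. *Coverage* asks that the data visit what some policy of interest visits. *Bellman closedness* asks that a function class contain its own Bellman backups. Both are restrictive. For example, on a binary tree of depth $H$ logged uniformly at random, every deterministic policy has density ratio $2^H$.

Zhou and Qu (2023) asked whether a leader–follower formulation can dispense with both assumptions and rely only on realizability. Their leader picks a policy, and their follower answers with a pessimistic critic that is consistent with the observed transitions. They study convergence to local equilibria of this game and state a regret bound of order $n^{-1/3}$.

Two obstacles remain. That bound contains a concentrability constant and an off-support remainder, so coverage still determines its strength. Also, for arbitrary distributions of transitions, realizability gives no rate independent of the number of states, even under full coverage (Foster et al., 2022). Some link between the data and the dynamics is therefore needed. We use only that the data are trajectories of a Markov policy.

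The optimal return is out of reach without coverage. There is, however, a classical goal whose statement involves no coverage: a policy that is greedy for *its own true action values* on a given distribution of states. This is the equilibrium sought by actor–critic methods on a replay buffer. Conservative policy iteration and policy search by dynamic programming attain it by running fresh rollouts (Kakade and Langford, 2002; Bagnell et al., 2003). Offline, the goal appears circular. Greediness drives the policy away from the data, and then its values cannot be estimated. We ask:

> *Can an equilibrium of the actor and its true critic be learned from logged trajectories, whatever they cover, assuming only realizability?*

The answer is yes, and our contributions are as follows.

First, we determine the sample complexity of this task, up to logarithms and powers of the horizon (Theorems 5.1 and 5.2). No coverage coefficient appears in the assumptions or in the conclusion. The underlying reason is that *every logging policy covers some approximate equilibrium* (Proposition 4.1).

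Second, we obtain policy evaluation without overlap. Any deterministic target can be changed on a small fraction of logged decisions so that its action values are estimable at a parametric rate (Theorem 5.3).

Third, the equilibrium gives a regret bound of the form sought by Zhou and Qu, from realizability alone. It holds simultaneously for all comparators and all starting distributions (Corollary 5.4).

Section 2 reviews related work and Section 3 fixes the setting. Section 4 defines the learner, Section 5 states the results, and Section 6 concludes. Proofs are in the Appendix.

## 2 Related Works

Pessimistic and regularized methods compete with covered policies under Bellman closedness or a realizable density ratio (Xie et al., 2021; Cheng et al., 2022; Zhan et al., 2022). Their guarantees concern the return from one initial distribution. They do not control the learned policy's advantages on the data. Foster et al. (2022), Jia et al. (2024) and Liu, Snyder and Wei (2026) prove lower bounds under weaker data or realizability assumptions than ours.

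With trajectories and all-policy *linear* realizability, Tkachuk et al. (2024) and Zheng (2026) learn near-optimal policies when *every* policy is covered. *Safe to Switch* (2026) evaluates a covered target under a linear realizability condition. We allow general function classes and assume no coverage. We borrow two ideas from this line of work. One is to skip states at which the action hardly matters, and elsewhere to represent backups by mixtures of two extreme actions (Weisz et al., 2023). The other is to reject candidates whose confidence sets are wide (Tkachuk et al., 2024).

Avoiding poorly supported decisions is also an established idea. It has been implemented through propensities (Crump et al., 2009), counts (Laroche et al., 2019), density estimates (Liu et al., 2020) and clipped occupancies (Huang et al., 2023). None of these quantities need be estimable here. We use disagreement between critics, in the spirit of selective classification (Goldwasser et al., 2020), and control it by defensive forecasting (Vovk et al., 2005). The follower's test is a stabilized minimax criterion (Dikkala et al., 2020).

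The new elements are the covered equilibrium, a forward pass that controls error propagation without a density ratio, and a low-dimensional fixed-point construction that reconciles this pass with the policy's own values.

## 3 Preliminaries

We consider an episodic Markov decision process with horizon $H$, a standard Borel state space $\mathcal S$, and a compact metric action space $\mathcal A$, which may be finite. Write $x_h=(s_h,a_h)$. Rewards $r_h$ lie in $[0,1]$ and are scaled so that the action values $q_h^\pi$ of every policy lie in $[0,1]$. For a function $f$ at step $h$, let
$$f(s,\pi)=\int f(s,b)\,\pi_h(db\mid s).$$
Functions at step $H+1$ are zero.

The data are $n$ independent trajectories of an unknown Markov policy $\pi_b$. The symbol $\mathbb E$ denotes expectation over a fresh such trajectory, and $\mu_h$ is the law of $x_h$. We make no further assumption on $\pi_b$.

The learner has a class $\mathcal Q$ of $N\ge2$ tuples $q=(q_1,\dots,q_H)$. Each $q_h:\mathcal S\times\mathcal A\to[0,1]$ is measurable in $s$ and continuous in $a$.

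**Assumption 1 (Realizability).** For a known $\varepsilon\ge0$ and every Markov policy $\pi$, some $q\in\mathcal Q$ satisfies $\|q-q^\pi\|_\infty\le\varepsilon$. We call $q$ an *approximant* of $q^\pi$.

Infinite classes are handled by taking a net (Section 5.3).

To compare a policy $\pi$ with the log, draw $(s,a)\sim\mu_h$ and then $b\sim\pi_h(\cdot\mid s)$. Denote this law by $\mathbb P_h^\pi$ and its expectation by $\mathbb E_h^\pi$.

**Definition 3.1.** A policy $\pi$ is *$(\alpha,\Delta)$-unbeaten* if, for every $h$,
$$\mathbb P_h^\pi\{q_h^\pi(s,a)>q_h^\pi(s,b)+\Delta\}\le\alpha .$$
The error of a critic $q$ for $\pi$ is
$$\mathrm{Err}(q,\pi)=\max_h\ \mathbb E_h^\pi\big[(q_h-q_h^\pi)^2(s,a)+(q_h-q_h^\pi)^2(s,b)\big].$$

Suppose that every action is logged with probability at least $\kappa$. Then an unbeaten policy is $\Delta$-greedy for its true values on logged states, except with probability $\alpha/\kappa$. This includes uniform logging on the binary tree.

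## 4 Stackelberg Learning Without Coverage

### 4.1 Covered equilibria

The following fact explains why learning is possible. It motivates the method but is not used in the later proofs.

**Proposition 4.1.** Let $\mathcal S$ and $\mathcal A$ be finite. For every $\pi_b$ and every $M\ge1$, there is a $(2/M,0)$-unbeaten Markov policy whose state–action laws satisfy $d_h^\pi\le M\mu_h$ for all $h$.

The bound does not depend on the horizon. The policy restrains its greediness where its own visits are much more frequent than those of the log, and such states are rare *in the log*. Visits are determined forward in time and values backward in time, so the policy arises as a fixed point.

We cannot estimate the visits. Instead, for each guess of the critic, we build a policy together with weights that dominate its visits on squared differences of critics. We make this construction continuous in the guess, so that some guess is correct for its own policy. A leader–follower game then selects a guess whose accuracy can be certified.

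### 4.2 The leader's strategies

**Coordinates for critics.** Every $N$-point metric space embeds in a Euclidean space of dimension $m=O(\log N)$ with distortion $O(\log N)$ (Bourgain, 1985; Johnson and Lindenstrauss, 1984). Apply this to $(\mathcal Q,\|\cdot\|_\infty)$, whose diameter is at most one. Scale the embedding to be 1-Lipschitz and translate it into $[0,1]^m$. Extend each coordinate to all bounded tuples without increasing its Lipschitz constant (McShane, 1934), and clip it to $[0,1]$.

The resulting map $F$ is 1-Lipschitz for the supremum norms, and
$$\|q-q'\|_\infty\le K\|F(q)-F(q')\|_\infty\quad(q,q'\in\mathcal Q),\qquad 1\le K=O(\log^{3/2}N).\tag{1}$$
For $z\in[0,1]^m$, let $q^z\in\mathcal Q$ minimize $\|F(q)-z\|_\infty$.

**Parameters.** Given $\alpha,\delta\in(0,1)$, split the data into $H+1$ folds of size $T=\lfloor n/(H+1)\rfloor$. Set
$$M=\frac{24H}{\alpha},\qquad \rho=\frac1{Kn^2},\qquad \zeta=4K(\varepsilon+\rho),\qquad \tau=\sqrt{8\zeta},\qquad R=\Big\lceil\frac{2Hm}{\rho}\Big\rceil,$$
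$$\Gamma_h=\{0,R^{-h},2R^{-h},\dots,1\}^m,\qquad L=\log\big(20H|\Gamma_{H+1}|N^{2H+2}/\delta\big).$$
Define the squared differences and the *tie sets*
$$\mathcal G_h=\{(q_h-q_h')^2:q,q'\in\mathcal Q\},\qquad Z_h^z=\Big\{s:\max_aq_h^z(s,a)-\min_aq_h^z(s,a)\le\tau\Big\}.$$

**The forward pass.** For each $z$ we construct a policy $\pi^{z,1}$ and a *shadow* policy $\pi^{z,2}$, which follows $\pi_b$ on ties and is never executed. They carry weights $W_h^{z,1}$ and $W_h^{z,2}$, with $W_0^{z,i}=1$. For $h=1,\dots,H$, run Algorithm 1 at every $z\in\Gamma_h$, and then interpolate as described below.

---

**Algorithm 1 (step $h$ at a grid point $z$).**

Let $Z=Z_h^z$, $B_1=M+h-1$ and $B_2=2hM$. Use the score $u=q_h^z$. For $i\in\{1,2\}$ and $g\in\mathcal G_h\cup\{*\}$, open an account with capital $p_{i,g}=1$. For $t=1,\dots,T$:

1. Put
$$c_i(s,a)=\Big(\sum_{g\in\mathcal G_h}p_{i,g}\,g(s,a)-p_{i,*}\Big)_+,\qquad w_{i,t}=B_i\,\mathbf 1\{c_i>0\}.$$
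2. Let $b_t(s)$ maximize $u(s,\cdot)$ among the minimizers of $c_1(s,\cdot)+\mathbf 1\{s\notin Z\}\,c_2(s,\cdot)$.
3. From trajectory $t$ of fold $h$, read $(s,a)=x_h$ and $y_i=W_{h-1}^{z,i}(x_{h-1})$. Put $b^1=b_t(s)$. Put $b^2=a$ if $s\in Z$, and $b^2=b_t(s)$ otherwise.
4. Multiply each capital $p_{i,g}$ by $1+(X-Y)/(8H)$, where
$$(X,Y)=\frac1{B_i}\begin{cases}\big(y_i\,g(s,b^i),\ w_{i,t}(s,a)\,g(s,a)\big),&g\in\mathcal G_h,\\ \big(w_{i,t}(s,a),\ y_i\big),&g=*.\end{cases}$$

**Output.** Let $\pi_h^{z,1}(\cdot\mid s)$ be the law of $b_t(s)$ for a uniformly random $t$. Let $\pi_h^{z,2}$ equal $\pi_b$ on $Z$ and $\pi_h^{z,1}$ elsewhere. Put
$$w_h^{z,i}=\frac1T\sum_tw_{i,t},\qquad W_h^{z,1}=1+w_h^{z,1},\qquad W_h^{z,2}=W_h^{z,1}+w_h^{z,2},$$
$$(\Lambda_h^zf)(s,a)=\mathbf 1_Z(s)f(s,a)+\mathbf 1_{Z^c}(s)f(s,\pi^{z,1}).$$

---

The algorithm flags actions on which a weighted ensemble of critics disagrees too much, and it prefers the best unflagged action. Measurable choices in step 2 exist by the measurable maximum theorem.

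For a general $z\in[0,1]^m$, round its coordinates independently and without bias to adjacent grid values. This gives a random *corner* $z'\in\Gamma_h$. Define every step-$h$ output at $z$ as the expectation of the output at $z'$.

The operator $\Lambda_h^z$ is known to the learner, and $(\Lambda_h^zf)(s,\pi_b)=f(s,\pi^{z,2})$. It lets us evaluate the shadow policy without knowing $\pi_b$.

### 4.3 The game

For $q\in\mathcal Q$, sum the shadow policy's temporal differences along a trajectory:
$$S_h^z(q)=\sum_{k=h}^H\big[q_k(x_k)-r_k-(\Lambda_{k+1}^zq_{k+1})(x_{k+1})\big].$$
The test functions are built from $\mathcal Q$ itself. Let $\Omega_h$ consist of the functions
$$q_h-q_h'+\frac4\tau\sum_{k=h+1}^H\big(q_h^{k,+}-q_h^{k,-}\big),\qquad q,q',q^{k,\pm}\in\mathcal Q,$$
clipped to $[-2H,2H]$. Thus $|\Omega_h|\le N^{2H}$.

Write $\widehat{\mathbb E}$ for the average over the last fold. The follower chooses among the *consistent* critics
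$$\mathcal Q(z)=\Big\{q\in\mathcal Q:\ \max_h\max_{\omega\in\Omega_h}\widehat{\mathbb E}\big[2\omega(x_h)S_h^z(q)-\omega(x_h)^2\big]\le52H^2\big(L/T+\tau^2\big)\Big\}.$$
Call $z\in\Gamma_{H+1}$ *admissible* if $\|F(q^z)-z\|_\infty\le\varepsilon+\rho$. The game is
$$\begin{aligned}\text{Leader:}\quad&\widehat z\in\operatorname*{arg\,min}_{z\text{ admissible}}U(z),\\ \text{Follower:}\quad&U(z)=\max_{q\in\mathcal Q(z)}\max_h\ \widehat{\mathbb E}\big[W_h^{z,2}(x_h)\,(q_h-q_h^z)^2(x_h)\big].\end{aligned}\tag{2}$$
An empty maximum is zero. The learner returns $\widehat\pi=\pi^{\widehat z,1}$ and $\widehat q=q^{\widehat z}$.

In this game the leader commits to a policy together with a claim about its values. The follower tries to contradict the claim in either direction.

## 5 Main Results

Throughout, Assumption 1 holds and $n\ge2$. For a sufficiently large universal constant $c$, put
$$\ell=\log N\log n+\log(1/\delta),\qquad \mathcal E=\frac{cH^{10}}{\alpha}\Big(\frac{\ell}{n}+\varepsilon\log^{3/2}N\Big).$$

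### 5.1 Equilibrium analysis

**Theorem 5.1 (Equilibrium without coverage).** Suppose that $\mathcal E\le1$. For every $\pi_b$, with probability at least $1-\delta$,
$$\max_h\ \mathbb P_h^{\widehat\pi}\{\widehat q_h(s,a)>\widehat q_h(s,b)+\mathcal E\}\le\alpha\qquad\text{and}\qquad\mathrm{Err}(\widehat q,\widehat\pi)\le\mathcal E .$$
In particular, $\widehat\pi$ is $\big(2\alpha,\sqrt{8\mathcal E/\alpha}\big)$-unbeaten.

When the approximation error is negligible, an $(\alpha,\Delta)$-unbeaten policy is therefore learned from
$$n=\widetilde O\Big(\frac{H^{10}\log N}{\alpha^2\Delta^2}\Big)$$
trajectories. Apart from the power of $H$ and logarithmic factors, this cannot be improved.

**Theorem 5.2 (Lower bound).** Let $D\ge1$ and $k\ge2$ be integers, let $\alpha=1/(8k)$, and let $0<\Delta\le1/8$. There is a family of problems with $H=1$, two actions, a known $\pi_b$, $\varepsilon=0$ and $\log N=D\log(k+1)$ with the following property. If
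$$n\le\frac{D}{2^{15}\alpha^2\Delta^2},$$
then every learner, on some problem in the family, fails with probability at least $1/32$ to return an $(\alpha,\Delta)$-unbeaten policy.

The accuracy of the critic does not depend on the score used in Algorithm 1. Changing the score gives a theorem about evaluation.

**Theorem 5.3 (Every policy is close to an evaluable one).** Let $\pi_e$ be any deterministic Markov policy. Run the learner with the score $u(s,a)=-\mathrm{dist}(a,\pi_{e,h}(s))$. If $\mathcal E\le1$, then with probability at least $1-\delta$,
$$\max_h\ \mathbb P_h^{\widehat\pi}\big\{\mathrm{dist}(a,\pi_{e,h}(s))<\mathrm{dist}(b,\pi_{e,h}(s))\big\}\le\alpha\qquad\text{and}\qquad\mathrm{Err}(\widehat q,\widehat\pi)\le\mathcal E .$$

For example, under uniform logging with two actions, $\widehat\pi$ follows $\pi_e$ on logged states with probability at least $1-2\alpha$ at every step. It is evaluated from polynomially many trajectories even when $\pi_e$ has density ratio $2^H$. The returns of the two policies may differ when $\pi_e$ is not covered.

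### 5.2 Regret analysis

Let $J_\nu(\pi)$ be the return of $\pi$ started from a state distribution $\nu$ at a step $h_0$. Let $d_h^{\nu,\pi}$ be the resulting state–action laws.

**Corollary 5.4.** On the event of Theorem 5.1, simultaneously for all $h_0$, $\nu$, $\pi$ and $C\ge1$,
$$J_\nu(\pi)-J_\nu(\widehat\pi)\le H\big(C\alpha+3\sqrt{C\mathcal E}\big)+\sum_{h\ge h_0}\big(d_h^{\nu,\pi}-C\mu_h\big)_+(\mathcal S\times\mathcal A).$$

With negligible $\varepsilon$ and $\alpha=(H^{10}\ell/n)^{1/3}$, the bound is $\mathrm{poly}(H)\,C(\ell/n)^{1/3}$ plus the uncovered mass. This has the shape of the bound stated by Zhou and Qu (2023). The learner knows neither $C$ nor $\nu$. We do not claim that $n^{-1/3}$ is the optimal rate for regret.

Baseline improvement also holds in a statewise form. Write $v^\pi(s)=q_1^\pi(s,\pi)$ and $G=\{v^{\pi_b}>v^{\widehat\pi}\}$. If $G$ has positive probability, apply the corollary with $\pi=\pi_b$, with $\nu$ the law of $s_1$ given $G$, and with $C=1/\Pr(s_1\in G)$. This gives
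$$\mathbb E\big[(v^{\pi_b}(s_1)-v^{\widehat\pi}(s_1))_+\big]\le H\big(\alpha+3\sqrt{\mathcal E}\big).$$
Thus gains on one subpopulation cannot hide substantial harm to another.

### 5.3 A case study with feature mappings

Suppose that $q_h^\pi=\langle\varphi_h,\theta_h^\pi\rangle$ for all Markov $\pi$, where $\varphi_h(s,a)\in\mathbb R^p$ is continuous in $a$, $\|\varphi_h\|_2\le1$ and $\|\theta_h^\pi\|_2\le c_\theta$. Take an $n^{-3}$-net of the parameters and clip the functions to $[0,1]$. Assumption 1 then holds with $\varepsilon=n^{-3}$ and $\log N\le pH\log(1+2c_\theta n^3)$.

Consequently, $\widetilde O(H^{11}p/(\alpha\Delta)^2)$ trajectories suffice for an $(\alpha,\Delta)$-unbeaten policy. The transitions need not be linear, the feature covariance may be singular, and no relative condition number enters. The same argument applies to any realizable class that is Lipschitz in a bounded parameter vector, including neural networks.

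## 6 Conclusion

Coverage is needed to find an optimal policy or to evaluate a prescribed one. It is not needed to find a policy that logged actions rarely improve, or to learn that policy's values. Realizability and logged trajectories suffice for both.

Our learner enumerates exponentially large grids, and we have not optimized the dependence on $H$. We treat episodic problems and require realizability for all Markov policies in the supremum norm. An efficient learner, a stationary version for discounted problems, and weaker forms of realizability remain open.

## Appendix

### A. Proof of Proposition 4.1

For a policy $\pi$, let $w_h^\pi(s)$ be $d_h^\pi(s)/\mu_h(s)$ clipped to $[1,M]$, with value $1$ if $\mu_h(s)=0$. Map $\pi$ to the set of policies that, at each $(h,s)$, maximize $q_h^\pi(s,p)$ over distributions $p$ satisfying
$$p\le\frac{M}{w_h^\pi(s)}\,\pi_{b,h}(\cdot\mid s).$$
The feasible polytope is nonempty and varies continuously with $\pi$. By the theorems of Berge and Kakutani, this correspondence has a fixed point $\pi$.

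If $d_h^\pi\le M\mu_h$ on states, the constraint gives the same inequality on state–action pairs, and hence on states at step $h+1$. Coverage follows by induction.

An action that is strictly better than some action used by $\pi$ must be at its cap. Such actions therefore have total $\pi_b$-probability at most $w_h^\pi(s)/M$. Finally, $\mathbb E\,w_h^\pi(s_h)\le2$. ∎

### B. Proofs of Theorems 5.1 and 5.3

The notation $\lesssim$ hides universal constants that do not depend on $c$. Put
$$B=4HM,\qquad\eta=13BHL/T,\qquad\xi=\sqrt B\big(\sqrt{L/T}+\tau\big).$$
Since $\mathcal E\le1$ and $c$ is large, we have $T\ge n/(4H)$, $\log R\lesssim\log n$ and $L\lesssim H\ell$. It follows that
$$\eta\le1,\qquad\varepsilon\le\zeta=\tau^2/8\le\tau/8,\qquad2\zeta\le\mathcal E,\qquad H^6\xi^2\lesssim\mathcal E/c.\tag{3}$$

By construction, $W_h^{z,1}\le M+h$ and $W_h^{z,2}\le2(h+1)M$. Hence $y_i\in[0,B_i]$ in Algorithm 1, and $1\le W_h^{z,1}\le W_h^{z,2}\le B$. We write $\|f\|^2=\mathbb E f(x_h)^2$ and $\|f\|_{W_h}^2=\mathbb E[W_h(x_h)f(x_h)^2]$.

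Rounding one coordinate to the grid of step $h$ is $R^h$-Lipschitz in total variation. Therefore the laws of the step-$h$ corners of two points $z$ and $\bar z$ are within total variation distance
$$mR^h\|z-\bar z\|_\infty.\tag{4}$$

**Lemma B.1 (Balance).** With probability at least $1-4\delta/5$, the following hold for all $z\in[0,1]^m$, $h$, $i$ and $g\in\mathcal G_h$:
$$\mathbb E\big[W_{h-1}^{z,i}(x_{h-1})\,g(s_h,\pi^{z,i})\big]\le\Big(1+\frac1H\Big)\mathbb E\big[W_h^{z,i}(x_h)\,g(x_h)\big]+\eta,\tag{5}$$
$$\mathbb E\big[w_h^{z,1}(x_h)/B_1+w_h^{z,2}(x_h)/B_2\big]\le\alpha.\tag{6}$$

*Proof.* Fix $h$ and $z\in\Gamma_h$, and condition on the earlier folds. Let $\beta=1/(8H)$ and $G_i=\sum_{g\in\mathcal G_h}p_{i,g}\,g$. In one round, the total capital changes by
$$\beta\sum_i\Big[\frac{y_i}{B_i}\big(G_i(s,b^i)-p_{i,*}\big)-c_i(s,a)\Big]\le\beta\sum_i\big[c_i(s,b^i)-c_i(s,a)\big]\le0 .$$
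For the last inequality, if $s\notin Z$ then $b^1=b^2$ minimizes $c_1+c_2$. If $s\in Z$, then $b^1$ minimizes $c_1$ and $b^2=a$. All capitals stay positive, so none exceeds the initial total, which is at most $4N^2$.

Fix an account, let $V_t=1+\beta(X_t-Y_t)$, and let $\mathbb E_{t-1}$ condition on the earlier rounds. The product $\prod_tV_t^{-1}/\mathbb E_{t-1}[V_t^{-1}]$ has mean one, and $\prod_tV_t\le4N^2$. By Markov's inequality, except with probability $4N^2e^{-L}$,
$$-\sum_t\log\mathbb E_{t-1}[V_t^{-1}]\le L.$$
Now use $-\log v\ge1-v$, the bound $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le1/2$, and $(X-Y)^2\le X+Y$. These give
$$\sum_t\big[(1-2\beta)\mathbb E_{t-1}X_t-(1+2\beta)\mathbb E_{t-1}Y_t\big]\le L/\beta,$$
and therefore
$$\frac1T\sum_t\mathbb E_{t-1}X_t\le\Big(1+\frac1H\Big)\frac1T\sum_t\mathbb E_{t-1}Y_t+\frac{11HL}{T}.$$

Because $\pi_b$ is Markov, $a_h$ has law $\pi_{b,h}(\cdot\mid s_h)$ given $(x_{h-1},s_h)$. For the accounts $(i,g)$ and $(i,*)$, the last display thus yields
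$$\mathbb E\big[W_{h-1}^{z,i}\,g(s_h,\pi^{z,i})\big]\le(1+1/H)\,\mathbb E\big[w_h^{z,i}g\big]+11BHL/T,$$
$$\mathbb E\,w_h^{z,i}\le(1+1/H)\,\mathbb E\,W_{h-1}^{z,i}+11BHL/T.$$
A union bound over steps, grid points and accounts costs at most $16N^4H|\Gamma_H|e^{-L}\le4\delta/5$.

Let $z$ now be arbitrary, and let $z'\in\Gamma_h$ be one of its corners. By (4) at step $h-1$,
$$\|W_{h-1}^{z,i}-W_{h-1}^{z',i}\|_\infty\le Bm/R\le B/T.$$
Replace $W_{h-1}^{z',i}$ by $W_{h-1}^{z,i}$ in the two inequalities at $z'$, and average over $z'$. Both then hold at $z$ with additive error $\eta$. The first gives (5).

Iterating the second, with $\eta\le1$ and $(1+1/H)^H\le e$, gives
$$\mathbb E\,W_h^{z,1}\le e(1+2H)\le9H,\qquad\mathbb E\,W_h^{z,2}\le e(1+10Hh)\le30Hh.$$
The left side of (6) is therefore at most $9H/M+15H/M=\alpha$. ∎

From now on we work on the event of Lemma B.1. The next lemma takes the place of a concentrability assumption.

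**Lemma B.2 (Error propagation).** Fix $z$ and $i$, and write $(\pi,W)=(\pi^{z,i},W^{z,i})$. For $q\in\mathcal Q$, let $e=q-q^\pi$. Let
$$\psi_h=e_h-\mathbb E[e_{h+1}(s_{h+1},\pi)\mid x_h]$$
be the Bellman residual of $q$ for $\pi$. Then
$$\mathbb E\big[W_{h-1}(x_{h-1})\,(e_h^2)(s_h,\pi)\big]^{1/2}\le\Big(1+\frac1{2H}\Big)\|e_h\|_{W_h}+O(\sqrt H\xi),\tag{7}$$
$$\max_h\|e_h\|_{W_h}\lesssim\sum_h\|\psi_h\|_{W_h}+H^{3/2}\xi.\tag{8}$$

*Proof.* Let $q'$ be an approximant of $q^\pi$. Apply (5) to $g=(q_h-q_h')^2$ and take square roots. Replacing $q'$ by $q^\pi$ changes each weighted norm by at most $\sqrt B\varepsilon\le\xi$, and $\sqrt\eta\lesssim\sqrt H\xi$. This proves (7).

By Jensen's inequality and (7),
$$\|e_h\|_{W_h}\le\|\psi_h\|_{W_h}+\Big(1+\frac1{2H}\Big)\|e_{h+1}\|_{W_{h+1}}+O(\sqrt H\xi).$$
Iterating from $e_{H+1}=0$ proves (8). ∎

**Lemma B.3 (A self-consistent guess).**

(a) If $z$ is admissible and $z'$ is one of its corners at any step, then $\|q^{z'}-q^z\|_\infty\le\zeta$.

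(b) Some admissible $z^*$, with shadow policy $\widetilde\pi=\pi^{z^*,2}$, satisfies $\|q^{z^*}-q^{\widetilde\pi}\|_\infty\le\zeta$.

*Proof.* (a) We have $\|z-z'\|_\infty\le\rho$, so $\|F(q^{z'})-z'\|_\infty\le\varepsilon+2\rho$. Hence $\|F(q^{z'})-F(q^z)\|_\infty\le2\varepsilon+4\rho$. Now apply (1).

(b) Define $\Phi(z)=F(q^{\pi^{z,2}})$. Values lie in $[0,1]$, so the action values of two policies differ by at most the sum, over steps, of the largest total variation distance between their action laws. By (4), $\Phi$ is an $HmR^H$-Lipschitz map of $[0,1]^m$ into itself. Brouwer's theorem gives a fixed point. A nearest point $z^*\in\Gamma_{H+1}$ satisfies
$$\|z^*-\Phi(z^*)\|_\infty\le(1+HmR^H)R^{-H-1}\le\rho .$$
If $q'$ is an approximant of $q^{\widetilde\pi}$, then $\|F(q')-z^*\|_\infty\le\varepsilon+\rho$. Thus $z^*$ is admissible. By (1), $\|q^{z^*}-q^{\widetilde\pi}\|_\infty\le2K(\varepsilon+\rho)+\varepsilon\le\zeta$. ∎

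**Concentration on the last fold.** Condition on the first $H$ folds. Since $|S_h^z(q)|\le2H$, the variable $Y=2\omega S_h^z(q)-\omega^2$ satisfies $|Y|\le6H|\omega|\le12H^2$. The variable $V=W_h^{z,2}(q_h-q_h^z)^2$ lies in $[0,B]$. Bernstein's inequality and a union bound give, with probability at least $1-\delta/5$,
$$|\widehat{\mathbb E}Y-\mathbb EY|\le\tfrac12\|\omega\|^2+52H^2L/T,\qquad|\widehat{\mathbb E}V-\mathbb EV|\le\tfrac12\mathbb EV+2BL/T\tag{9}$$
for all $z\in\Gamma_{H+1}$, $h$, $q\in\mathcal Q$ and $\omega\in\Omega_h$. We assume this event as well.

**Lemma B.4 (The follower's set).**

(a) For every $z\in\Gamma_{H+1}$, each approximant of $q^{\pi^{z,2}}$ belongs to $\mathcal Q(z)$.

(b) For every $q\in\mathcal Q(z^*)$, the Bellman residuals of $q$ for $\widetilde\pi=\pi^{z^*,2}$ satisfy $\|\psi_h\|\lesssim H(\sqrt{L/T}+\tau)$.

*Proof.* Let $\psi_k$ be the residuals of $q$ for $\pi^{z,2}$, and put
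$$\sigma_h=\mathbb E[S_h^z(q)\mid x_h]=\sum_{k\ge h}\mathbb E[\psi_k(x_k)\mid x_h].$$
Then $\mathbb EY=2\langle\omega,\sigma_h\rangle-\|\omega\|^2$.

(a) For an approximant, $|\sigma_h|\le2H\varepsilon$. By (9),
$$\widehat{\mathbb E}Y\le2\langle\omega,\sigma_h\rangle-\tfrac12\|\omega\|^2+52H^2L/T\le8H^2\varepsilon^2+52H^2L/T.$$
This is below the threshold that defines $\mathcal Q(z)$.

(b) We first show that $\Omega_h$ nearly contains $\sigma_h$. Let $e=q-q^{\widetilde\pi}$ and $f_k(s)=e_k(s,\pi_b)-e_k(s,\widetilde\pi)$, so that $|f_k|\le2$. Telescoping gives
$$\sigma_h=e_h+\sum_{k>h}\mathbb E[f_k(s_k)\mid x_h].\tag{10}$$

Suppose that $f_k(s)\ne0$. Then $\widetilde\pi$ differs from $\pi_b$ at $s$, so $s\notin Z_k^{z'}$ for some corner $z'$ of $z^*$. Let $a^+$ and $a^-$ maximize and minimize $q_k^{z^*}(s,\cdot)$. Both parts of Lemma B.3 give
$$q_k^{\widetilde\pi}(s,a^+)-q_k^{\widetilde\pi}(s,a^-)\ge\tau-4\zeta\ge\tau/2 .$$
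There are consequently two mixtures of $a^+$ and $a^-$ whose values under $q_k^{\widetilde\pi}$ equal the midpoint of these two values plus and minus $\tau f_k(s)/8$.

Let $\pi^{k,\pm}$ follow $\pi_b$ before step $k$ and $\widetilde\pi$ after step $k$. At step $k$, let them use these mixtures where $f_k\ne0$, and $\pi_b$ elsewhere. Both are Markov policies, and for $h<k$,
$$q_h^{\pi^{k,+}}-q_h^{\pi^{k,-}}=\frac\tau4\,\mathbb E[f_k(s_k)\mid x_h].$$
Substitute this into (10) and replace each true value function by an approximant. Clipping cannot increase the error, because $|\sigma_h|\le2H$. We obtain $\omega\in\Omega_h$ with
$$\|\omega-\sigma_h\|\le8H\varepsilon/\tau\le H\tau .$$

For this $\omega$, consistency of $q$ and (9) imply
$$104H^2(L/T+\tau^2)\ge2\langle\omega,\sigma_h\rangle-\tfrac32\|\omega\|^2\ge\tfrac12\|\omega\|^2-2H\tau\|\omega\|.$$
Hence $\|\omega\|$ and $\|\sigma_h\|$ are both $\lesssim H(\sqrt{L/T}+\tau)$. Finally, $\psi_h=\sigma_h-\mathbb E[\sigma_{h+1}(x_{h+1})\mid x_h]$, so $\|\psi_h\|\le\|\sigma_h\|+\|\sigma_{h+1}\|$. ∎

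We now complete the proofs of both theorems.

*The value of the game.* Let $q\in\mathcal Q(z^*)$. By Lemma B.4(b), its residuals have weighted norm $\lesssim H\xi$. Inequality (8) and Lemma B.3(b) then give
$$\|q_h-q_h^{z^*}\|_{W_h^{z^*,2}}\lesssim H^2\xi.$$
By (9), $U(\widehat z)\le U(z^*)\lesssim H^4\xi^2$.

*Accuracy for the shadow policy.* Write $\pi^i=\pi^{\widehat z,i}$ and $W^i=W^{\widehat z,i}$. By Lemma B.4(a), the follower could have played an approximant of $q^{\pi^2}$. The bound on $U(\widehat z)$ and (9) therefore give
$$\|\widehat q_h-q_h^{\pi^2}\|_{W_h^2}\lesssim H^2\xi\qquad\text{for all }h.$$
Let $\psi_h^i$ be the residual of $\widehat q$ for $\pi^i$. Jensen's inequality and (7) give $\|\psi_h^2\|_{W_h^2}\lesssim H^2\xi$.

*Accuracy for the returned policy.* At each corner $z'$ of $\widehat z$, the two policies differ only on $Z_h^{z'}$. On that set, the range of $\widehat q_h(s,\cdot)$ is at most $\tau+2\zeta$ by Lemma B.3(a). Thus $|\psi_h^1-\psi_h^2|\le2\tau$.

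Since $W_h^1\le W_h^2$, it follows that $\|\psi_h^1\|_{W_h^1}\lesssim H^2\xi$. Apply (8) and then (7) with $i=1$, and use that all weights are at least one. By (3),
$$\mathrm{Err}(\widehat q,\widehat\pi)\lesssim H^6\xi^2\lesssim\mathcal E/c.$$
For large $c$ this is at most $\mathcal E$. Nothing so far has used the choice of score.

*The actor.* If $w_{1,t}(s,a)=w_{2,t}(s,a)=0$, then $a$ is among the minimizers in step 2 of Algorithm 1, so $u(s,b_t(s))\ge u(s,a)$. At every corner $z'$, with its score $u$, this gives
$$\pi_h^{z',1}\big(\{b:u(s,b)<u(s,a)\}\mid s\big)\le w_h^{z',1}(s,a)/B_1+w_h^{z',2}(s,a)/B_2 .$$
When the score is fixed, averaging over corners and applying (6) proves Theorem 5.3.

When the score is $q_h^{z'}$, Lemma B.3(a) shows that $\widehat q_h(s,a)>\widehat q_h(s,b)+2\zeta$ implies $u(s,a)>u(s,b)$ at every corner. Since $2\zeta\le\mathcal E$, the same averaging proves the first assertion of Theorem 5.1.

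*True values.* Let $\Delta=\sqrt{8\mathcal E/\alpha}\ge2\mathcal E$ and $e=\widehat q-q^{\widehat\pi}$. Suppose that $q_h^{\widehat\pi}(s,a)>q_h^{\widehat\pi}(s,b)+\Delta$. Then either $\widehat q_h(s,a)>\widehat q_h(s,b)+\mathcal E$, or $|e_h(s,a)|+|e_h(s,b)|>\Delta/2$. The first event has probability at most $\alpha$. By Markov's inequality, the second has probability at most $8\mathcal E/\Delta^2=\alpha$. ∎

### C. Proof of Theorem 5.2

The state $(i,j)$ is uniform on $\{1,\dots,D\}\times\{1,\dots,k\}$. Action $1$ is logged with probability $1/k$, and action $0$ otherwise. Problems are indexed by $\theta\in\{0,\dots,k\}^D$.

Rewards are Bernoulli. Action $0$ has mean $1/2$. Action $1$ has mean $1/2-2\Delta$ if $j=\theta_i$, and mean $1/2+2\Delta$ otherwise. Let $\mathcal Q$ consist of these $(k+1)^D$ mean functions.

Let $p_{ij}$ be the probability that the learned policy takes action $1$ at $(i,j)$. The probability that it is beaten by more than $\Delta$ is
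$$\gamma=\frac1{Dk}\sum_{i,j}\Big[\mathbf 1\{\theta_i\ne j\}\frac{1-p_{ij}}k+\mathbf 1\{\theta_i=j\}\Big(1-\frac1k\Big)p_{ij}\Big]\le\frac2k .$$

Draw the $\theta_i$ independently, equal to $0$ with probability $1/2$ and to each other value with probability $1/(2k)$. Changing $\theta_i$ from $0$ to $j$ affects one state–action pair, which has probability $1/(Dk^2)$. The Kullback–Leibler divergence between the two reward laws is at most $64\Delta^2$. The divergence between the two laws of the data is thus at most $64n\Delta^2/(Dk^2)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Taking expectations over $\theta$, the data and the learner's randomness,
$$E\gamma\ge\frac1{Dk}\sum_{i,j}\frac1{4k}\Big(E[1-p_{ij}\mid\theta_i=0]+E[p_{ij}\mid\theta_i=j]\Big)\ge\frac3{16k}.$$
Since $\gamma\le2/k$, it follows that $\Pr\{\gamma>1/(8k)\}\ge1/32$. The same inequality must hold for some fixed $\theta$. ∎

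### D. Proof of Corollary 5.4

The performance difference identity, obtained by telescoping, reads
$$J_\nu(\pi)-J_\nu(\widehat\pi)=\sum_{h\ge h_0}\iint\big[q_h^{\widehat\pi}(s,a)-q_h^{\widehat\pi}(s,b)\big]\,\widehat\pi_h(db\mid s)\,d_h^{\nu,\pi}(ds,da).$$
Split $d_h^{\nu,\pi}$ into $d_h^{\nu,\pi}\wedge C\mu_h$ and $(d_h^{\nu,\pi}-C\mu_h)_+$. On the second part, bound the integrand by one. On the first, with $e=\widehat q-q^{\widehat\pi}$, bound it by
$$\mathbf 1\{\widehat q_h(s,a)>\widehat q_h(s,b)+\mathcal E\}+\mathcal E+|e_h(s,a)|+|e_h(s,b)|.$$
The first part has mass at most one and is dominated by $C\mu_h$. By Theorem 5.1 and the Cauchy–Schwarz inequality, it contributes at most $C\alpha+\mathcal E+\sqrt{2C\mathcal E}\le C\alpha+3\sqrt{C\mathcal E}$. Summing over $h$ finishes the proof. ∎
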